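\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,paralist}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\textnormal{Regret}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}

\title{Multi-armed Bandit Algorithms that Exploit Strategic Replication:\\ Optimal Regret without Knowing Who Owns the Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a multi-armed bandit in which $n$ strategic agents register arms and may replicate them. Existing remedies discourage replication, and they must know who owns each arm. We show that this knowledge is unnecessary once registering an arm has a positive cost, however small. With equal costs of at most one per arm, the greedy rule on $\lceil\sqrt T\rceil$ randomly sampled arms has regret at most $10\sqrt T+6$ over $T$ rounds in every correlated equilibrium. The bound depends on neither $n$ nor the cost, and its order is optimal among algorithms that do not see ownership. In contrast, regret $\Omega(\min\{\sqrt{nT},T\})$ is unavoidable when every agent registers one arm. If each agent knows only its own mean rewards, drawn independently across agents, we obtain regret $O(\sqrt T\ln T)$ in every Bayes--Nash equilibrium. Finally, with complete information and a known cost, a randomly weighted greedy rule has problem-dependent regret bounded independently of both $n$ and $T$.
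\end{abstract}

\section{Introduction}
Content platforms use multi-armed bandit (MAB) algorithms to decide what to show, and providers earn money when their content is shown. A provider can therefore profit from registering the same content many times. Shin, Lee and Ok~\cite{SLO} formalized this problem. They showed that UCB1~\cite{ACF} invites unlimited replication, and proposed H-UCB, which selects first an agent and then one of that agent's arms. Their design goal is \emph{replication-proofness}: each agent should have a dominant strategy that uses no copies. The later mechanism for Bayesian agents~\cite{SEH} keeps both this goal and the two-level structure.

This approach has two limits. First, the principal must know who owns each arm. A provider who opens a new account for every copy turns H-UCB back into UCB1. Second, preventing replication leaves an ordinary bandit with at least $n$ arms. Its worst-case regret is $\Omega(\min\{\sqrt{nT},T\})$~\cite{ACFS}, and every uniformly good algorithm pulls each suboptimal arm $\Omega(\ln T)$ times~\cite{LR}.

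We ask what a principal can achieve without any information on ownership, and find that both limits can be overcome together. We assume only that registering an arm costs the agent something, such as the effort of an upload. A tiny cost of this kind is suggested in~\cite{SLO} to resolve indifference. Our algorithms do not set the cost, and it may be far too small to deter replication.

The idea is to make replication reveal quality. Under our algorithms, whenever regret is large, one more copy of the best arm takes many pulls away from inferior arms. Its owner therefore keeps adding copies. The other agents must pay for their copies out of the pulls they receive, and these are the pulls that regret counts. Together, the two facts force regret to be small.

For costs that are comparable across agents, our contributions are the following.
\begin{compactenum}[(a)]
\item Without ownership information, no algorithm is replication-proof. A small cost does not by itself help: UCB1 can have linear regret in every equilibrium.
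\item Subsampled greedy has regret $O(\sqrt T)$ in every equilibrium, for any number of agents and an arbitrarily small unknown cost. We prove a matching lower bound, including the dependence on the ratio between agents' costs.
\item With independent private information, its regret is $O(\sqrt T\ln T)$. This still holds when irrational replicators spend up to $T$ on arbitrary arms.
\item Weighted greedy, given the cost, has regret $O(\Delta^{-1}\ln^2(6/\Delta))$ at every horizon and in every equilibrium, where $\Delta$ is the smallest gap of a suboptimal agent.
\end{compactenum}
These guarantees concern all equilibria, whereas those of~\cite{SLO,SEH} concern dominant strategies.

Section~\ref{sec:model} gives the model, Section~\ref{sec:prelim} the negative results, and Section~\ref{sec:main} the algorithms and their guarantees. Open problems are in Appendix~\ref{app:open}, and complete proofs are in Appendices~\ref{app:prelim} and~\ref{app:proofs}.

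\subsection{Related Work}
The closest works are~\cite{SLO,SEH}, and both rely on verified ownership. In~\cite{SLO}, H-UCB has equilibrium regret $O(\sum_{i:\Delta_i>0}\ln T/\Delta_i)$, and a variant that tolerates careless replicators has a worst-case bound of order $nT^{3/4}\ln T$. The agents of~\cite{SEH} know only a prior over their own arms. Other works let arms manipulate their rewards but not their number~\cite{BMSW,FPX,ESS}.

Ghosh and Hummel~\cite{GH} and Liu and Ho~\cite{LH} study costly contributions to a bandit, with at most one arm per agent. They discard contributions at random to control participation. We borrow this device, but our agents can respond to it by registering more copies.

Subsampled greedy is not new. Bayati et al.~\cite{BHJK} and Jedor et al.~\cite{JLP} analyze it without incentives, through the probability that an empirical mean never falls below a threshold. We use the same quantity. Like other results on many-armed bandits~\cite{BCZHS,ZN}, theirs assume that good arms form a large enough fraction of the pool. We make no such assumption: the pool is chosen by the agents.

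That wasteful spending can signal quality, because good products earn more repeat business, is an idea of Nelson~\cite{Nel}, formalized by Milgrom and Roberts~\cite{MR}. Our game is a contest in the sense of Tullock~\cite{Tul}, with shares determined by a learning algorithm. Costly false identities were studied in voting~\cite{WC}. Bounding all equilibria through a few deviations is standard in work on the price of anarchy~\cite{Rou}. To our knowledge, no earlier work bounds bandit regret under unrestricted replication without ownership information.

\section{System model}\label{sec:model}
We follow the model of~\cite{SLO}. Agent $i\in[n]$ owns a finite nonempty set $\cO_i$ of original arms, and arm $a$ gives independent Bernoulli rewards with mean $\mu(a)$.\footnote{Our upper bounds extend to all rewards in $[0,1]$ if the algorithm replaces each reward $r$ by a Bernoulli$(r)$ draw, as in~\cite{AG}.} Let
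\[
\mu_i=\max_{a\in\cO_i}\mu(a),\qquad \mu^\star=\max_i\mu_i,\qquad \Delta_i=\mu^\star-\mu_i .
\]
The agents simultaneously register finite, possibly empty, collections $\cS_i$ of copies of their original arms. We write $\cS$ for both the profile and the resulting pool, and put $K_i=|\cS_i|$ and $K=|\cS|$. The principal then pulls one registered arm in each of $T\ge3$ rounds, or nothing if $K=0$. Let $N_a$ be the number of pulls of arm $a$, and let $N_i=\sum_{a\in\cS_i}N_a$.

\begin{definition}[Blind algorithm]
An algorithm is blind if it receives the registered arms in uniformly random order and learns about them only by pulling them.
\end{definition}
A blind algorithm sees neither the owners nor which arms are copies of each other. False accounts therefore have no effect on it.

\subsection{Strategic Agent}
Agent $i$ maximizes expected revenue minus registration cost,
\[
u_i(\cS)=\E\Big[\sum_{a\in\cS_i}\mu(a)N_a\Big]-C_i(K_i).
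\]
We assume that $C_i(0)=0$ and that, for some $c>0$ and $\kappa\ge1$,
\[
c\le C_i(k+1)-C_i(k)\le\kappa c\qquad\text{for all $i$ and $k$.}
\]
The basic case is $\kappa=1$, in which every arm costs $c$. If agents receive only a fixed share of the reward, the costs are rescaled accordingly.

\begin{definition}[Equilibrium]
An equilibrium is a distribution over profiles under which every $\cS_i$ of positive probability maximizes agent $i$'s expected utility against the conditional distribution of $\cS_{-i}$ given $\cS_i$.
\end{definition}
These are the correlated equilibria, and they include all mixed Nash equilibria. One always exists, because registering more than $T/c$ arms is worse than registering none, so the game is effectively finite. The definition treats the means as known to the agents. Section~\ref{sec:private} relaxes this.

\subsection{Principal's objective}
Let $W(\cS)=\E[\sum_{a\in\cS}\mu(a)N_a]$ be the expected total reward on the pool $\cS$, and let
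\[
\Reg(\cS)=\mu^\star T-W(\cS).
\]
The benchmark is the best original arm, whether or not it is registered. The regret of an equilibrium is $\E[\Reg(\cS)]$. The principal wants it to be small in every equilibrium.

\section{Preliminary}\label{sec:prelim}
We first rule out two simpler solutions: finding a blind replication-proof algorithm, and relying on the cost alone.

\begin{theorem}\label{thm:neg}
\begin{inparaenum}[(a)]
\item Suppose that registration is free. Under any blind algorithm, if $\mu_i>0$ and the other agents register at least one arm, then agent $i$ can strictly gain by adding copies to $\cS_i$.
\item Let $\kappa=1$ and $c\le1/100$. On an instance with two agents, UCB1 has regret at least $T/80$ in every equilibrium.
\end{inparaenum}
\end{theorem}
Part (a) extends the negative result of~\cite{SLO} from UCB1 to all blind algorithms. We therefore allow replication, and design the algorithm so that it is most profitable for the owner of the best arm.

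\section{Main result}\label{sec:main}
Let $X_{a,1},X_{a,2},\dots$ be the successive rewards of arm $a$. Both of our algorithms use the empirical mean with one fictitious success,
\[
g_a(k)=\frac{1+X_{a,1}+\dots+X_{a,k}}{k+1},\qquad k\ge0 .
\]
Ties are broken by priorities, drawn once for each arm, independently and uniformly from $[0,1]$. In the pseudocode, $k_a$ is the number of pulls of $a$ so far.

\subsection{Subsampled Greedy}
\begin{algorithm}[h]
Draw a uniformly random set $\cB$ of $\min\{m,K\}$ registered arms\;
\For{$t=1,\dots,T$}{Pull an arm $a\in\cB$ that maximizes $g_a(k_a)$\;}
\caption{S-Greedy$(m)$, for an integer $m\ge2$}
\end{algorithm}

\begin{theorem}\label{thm:main}
For all $n$, all original arms and all $c>0$, every equilibrium under S-Greedy$(m)$ satisfies
\[
\E[\Reg(\cS)]\le 4m+\frac{(4+2\kappa)T}{m}+2\kappa c .
\]
In particular, $m=\lceil\sqrt{\kappa T}\rceil$ gives regret at most $10\sqrt{\kappa T}+4+2\kappa c$.
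\end{theorem}
The algorithm needs neither $n$ nor $c$. If $\kappa$ is also unknown, $m=\lceil\sqrt T\rceil$ gives $(8+2\kappa)\sqrt T+4+2\kappa c$. The bound holds even when $n$ is much larger than $T$. In that regime, every algorithm has linear worst-case regret if each agent registers a single arm.

The proof rests on two inequalities. One more copy earns the best agent roughly $m\Reg(\cS)/K$ or more, so $\E[\Reg(\cS)/K]$ is small in equilibrium. This leaves open that regret is large when $K$ is large. But such a pool must contain many inferior arms, and their owners must recover the cost. This bounds $\E[K\Reg(\cS)]$ in terms of the regret itself. The Cauchy--Schwarz inequality then eliminates both $K$ and the scale of the cost.

\begin{theorem}\label{thm:lower}
Let $1\le\kappa\le T$ and $c\le T/100$. There is an instance with two agents on which every equilibrium of every blind algorithm has regret at least $\sqrt{\kappa T}/64000$.
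\end{theorem}
In this range, the optimal worst-case regret without ownership information is thus $\Theta(\sqrt{\kappa T})$ whenever marginal costs are at most one.

\subsection{Private information and irrational replicators}\label{sec:private}
Now let the means be drawn from a common prior, which the algorithm does not know. Before registering, agent $i$ observes a signal $\xi_i$ with finitely many values. The signals are independent, and need not be identically distributed. As in~\cite{SLO}, each agent can identify its own best arm: $\xi_i$ determines an arm that is almost surely best in $\cO_i$. In a Bayes--Nash equilibrium, the agents randomize independently and each best-responds given its signal. One exists by finiteness.

We also allow irrational replicators, who add up to $H$ arms with arbitrary means and do not react to the agents' choices. The benchmark $\mu^\star$ remains the best mean among the strategic agents.

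\begin{theorem}\label{thm:private}
Let $L=1+\ln T$ if each $\xi_i$ also determines $\mu_i$, and let $L=n$ otherwise. Every Bayes--Nash equilibrium under S-Greedy$(m)$ satisfies
\[
\E[\Reg(\cS)]\le 2m+\frac{2T}{m}+2+2\kappa L\Big(c+\frac{cH+T(2+\ln T)}{m}\Big),
\]
where the expectation includes the prior.
\end{theorem}
Suppose that $\kappa=O(1)$, $c\le1$ and $cH\le T$. If agents know their own means, then $m=\lceil\sqrt T\ln T\rceil$ gives regret $O(\sqrt T\ln T)$, again for every $n$.

If they do not, then $m=\lceil\sqrt{nT\ln T}\rceil$ gives $O(\sqrt{nT\ln T})$. For $n\le T$, this is optimal up to the factor $\sqrt{\ln T}$. Indeed, with single-arm agents and uninformative signals, the registrations are independent of the means. The whole process can then be simulated on $n$ arms, and the $\Omega(\sqrt{nT})$ bound of~\cite{ACFS} for a uniformly random best arm applies.

\subsection{Weighted Greedy}
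We return to the model of Section~\ref{sec:model}, and suppose that the principal knows $c$, with $c\le1$. The next algorithm does not need to know $T$.

\begin{algorithm}[h]
For each registered arm $a$, independently set $\varepsilon_a=2^{-\ell}$ with probability $p_\ell=\dfrac{c\,2^{-\ell}}{2\ell(\ell+1)}$ for $\ell=1,2,\dots$, and $\varepsilon_a=1$ otherwise\;
\For{$t=1,2,\dots$}{Pull an arm $a$ that maximizes $(1-\varepsilon_a)\,g_a(k_a)$\;}
\caption{W-Greedy$(c)$}
\end{algorithm}

The weights ensure that an arm earns at most $c/2$ in expectation before its index first drops to its true mean or below. Exploration alone therefore never pays for a copy. On the other hand, the index of a copy of the best arm stays above the mean of a given inferior arm forever with probability bounded away from zero.

Let $\Delta$ be the smallest positive $\Delta_i$, or $1$ if there is none. Define the decreasing function
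\[
h(x)=\frac{9\log_2^2(6/x)}{x},\qquad 0<x\le1 .
\]

\begin{theorem}\label{thm:bounded}
For all $n$ and $T$, every equilibrium under W-Greedy$(c)$ satisfies
\[
\E[\Reg(\cS)]\le2\kappa h(\Delta)\qquad\text{and}\qquad \E[\Reg(\cS)]=O(\kappa\sqrt T\ln T).
\]
If the optimal agent is unique, the expected total registration cost of all agents is $O(\kappa h(\Delta)\ln T/\Delta)$.
\end{theorem}
Compared with the $O(\sum_i\ln T/\Delta_i)$ regret of H-UCB, both the sum over agents and the factor $\ln T$ disappear. This does not contradict~\cite{LR}, because the equilibrium pool depends on the means. A factor $\ln T$ appears instead in our bound on what the best agent spends.

Knowledge of $c$ is needed only to make the regret constant. Run W-Greedy with a parameter $c_T\to0$. For fixed costs and large $T$, the theorem applies with $\kappa c/c_T$ in place of $\kappa$. The regret is then $O(1/c_T)$, which can be made to grow arbitrarily slowly.

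\section{Conclusion}
Without ownership information, replication cannot be prevented. With any positive registration cost, however, a suitable greedy rule turns it into information about which arms are good. When agents are informed and have comparable costs, the resulting regret does not depend on the number of agents. It can be far lower than what is possible when each agent registers once.

\appendix
\section{Open problems and future directions}\label{app:open}
\textbf{Less informed agents.} We do not cover agents who cannot rank their own arms, as in~\cite{SEH}, or correlated private signals. The optimal regret of blind algorithms in these cases is open. We also do not know whether the logarithm in Theorem~\ref{thm:private} is necessary.

\smallskip\noindent\textbf{Registration costs.} Regret counts only the principal's reward. The agents' total expected cost is at most $T$, and it can be of that order when the best agents are tied. For two agents with identical arms, every blind algorithm induces Tullock's lottery contest. It would be useful to know how little ownership information suffices to avoid this waste.

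\section{Preliminaries to The Analysis}\label{app:prelim}
We generate rewards as $X_{a,k}=\one[U_{a,k}<\mu(a)]$, with independent $U_{a,k}$ uniform on $[0,1)$. Raising $\mu(a)$ then weakly raises every $g_a(k)$. We write $x^+=\max\{x,0\}$.

\subsection{Index rules}
Fix the sample or the weights, the priorities, and all $U_{a,k}$. Each of our algorithms is then an \emph{index rule}: every participating arm has a fixed sequence $I_a(0),I_a(1),\dots$, and the arm with the largest $I_a(k_a)$ is pulled. Define
\[
\tau_a(\theta)=\min\{k\ge0:I_a(k)\le\theta\}.
\]
Monotonicity properties of the following kind are well known~\cite{BKS,ESS}.

\begin{lemma}\label{lem:index}
For an index rule run for $T$ rounds:
\begin{compactenum}[(a)]
\item Adding an arm does not increase the pulls of any other arm.
\item Raising one arm's index sequence pointwise does not increase the pulls of any other arm.
\item If all indices of some arm exceed $\theta$, then $N_a\le\tau_a(\theta)$ for every other arm $a$.
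\end{compactenum}
\end{lemma}
\begin{proof}
Fix an arm $z$. Whenever $z$ is not pulled, the rule pulls the top arm among the others. So the pulls of the other arms form an initial segment of the run without $z$, which gives (a).

For (b), let $x_t$ and $x_t'$ count the pulls of $z$ in the first $t$ rounds, before and after its indices are raised. If $x_t=x_t'$, all counters agree in the two runs. If the first run then pulls $z$, so does the second. By induction $x_t'\ge x_t$ for all $t$, so the initial segment does not get longer.

For (c), an arm whose current index is at most $\theta$ is never selected.
\end{proof}

\begin{lemma}\label{lem:walk}
Let arm $a$ have mean $\mu$.
\begin{compactenum}[(a)]
\item If $0<\theta<\mu$, then $\PP[g_a(k)>\theta\text{ for all }k]\ge1-\theta/\mu$.
\item If $\theta>\mu$, then $\tau=\min\{k\ge 0:g_a(k)\le\theta\}$ satisfies $\E\tau\le1/(\theta-\mu)$.
\end{compactenum}
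\end{lemma}
\begin{proof}
(a) Let $J_j$ be the time of the $j$th success. If the first $k$ rewards contain exactly $j-1$ successes, then $k+1\le J_j$, so $g_a(k)\ge j/J_j$. The variables $J_j/j$ are running averages of independent geometric variables with mean $1/\mu$, and so form a nonnegative reverse martingale. Doob's maximal inequality gives $\PP[J_j/j\ge1/\theta\text{ for some }j]\le\theta/\mu$.

(b) If $\theta\ge1$, then $\tau=0$. Otherwise $Y_k=(k+1)(g_a(k)-\theta)$ is a random walk that starts at $1-\theta$ and has steps $X_{a,k}-\theta\ge-\theta$. It is positive before time $\tau$. Wald's identity gives
\[
-\theta\le\E Y_{\tau\wedge k}=1-\theta-(\theta-\mu)\E[\tau\wedge k].
\]
Now let $k\to\infty$.
\end{proof}

\subsection{Equilibrium conditions}
Let $G_i(\cS)$ be the increase in agent $i$'s expected revenue when it adds one copy of its best arm to the pool $\cS$, with the means held fixed.

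\begin{lemma}\label{lem:eq}
In any equilibrium under S-Greedy or W-Greedy, almost surely every arm in $\cS_i$ has mean $\mu_i$, and $cK_i\le T$. Moreover,
\begin{equation}\label{eq:eq}
c\,\E K_i\le\E C_i(K_i)\le\E[\mu_iN_i]\qquad\text{and}\qquad\E G_i(\cS)\le\kappa c .
\end{equation}
The same holds in the setting of Section~\ref{sec:private}, also conditionally on $\xi_i$.
\end{lemma}
\begin{proof}
Replace the arms of $\cS_i$, one at a time, by copies of the agent's best arm. The cost is unchanged. By Lemma~\ref{lem:index}(b), no arm outside $\cS_i$ gains pulls, so $N_i$ does not decrease. The expected revenue thus rises by at least $\E\sum_{a\in\cS_i}(\mu_i-\mu(a))N_a$. Each registered arm is pulled first with probability $1/K$. So the gain is strictly positive unless almost surely all arms of $\cS_i$ have mean $\mu_i$.

Registering nothing gives utility zero, which implies $cK_i\le T$ and the first part of \eqref{eq:eq}. One more copy costs at most $\kappa c$, which implies the second. All three deviations remain available after the agent sees its signal.
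\end{proof}

\subsection{Two inequalities for S-Greedy}
Put $b=2m+2T/m$. For a nonempty set $\cB$ of arms, let $\bar N_a(\cB)$ be the expected number of pulls of $a$ when the greedy rule runs on $\cB$. Let $\bar N_i(\cB)$ be the sum over agent $i$'s arms in $\cB$.

\begin{lemma}[Value of one more copy]\label{lem:copy}
Under S-Greedy$(m)$, if all arms in $\cS_i$ have mean $\mu_i$, then
\[
G_i(\cS)\ge\frac{\big(\mu_iT-W(\cS)-b\big)^+}{2(1+K/m)} .
\]
The other arms may have arbitrary means, including means above $\mu_i$.
\end{lemma}
\begin{proof}
The claim is trivial if $\mu_i=0$. It also holds if $K=0$, since then $G_i(\cS)=\mu_iT$. Otherwise, let $z$ be the new copy, and put
\[
d_a=(\mu_i-\mu(a))^+,\qquad D(\cB)=\sum_{a\in\cB}d_a\bar N_a(\cB).
\]
For the sample $\cB$ drawn from $\cS$, we have $\E D(\cB)\ge\mu_iT-W(\cS)$.

\smallskip\noindent\emph{Step 1: adding $z$ to a set.} We show that for every nonempty $\cB\subseteq\cS$,
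\begin{equation}\label{eq:add}
\mu_i\big(\bar N_i(\cB+z)-\bar N_i(\cB)\big)\ge\big(D(\cB)/2-|\cB|\big)^+ .
\end{equation}
Let $N_a$ and $N_a'$ be the pull counts on $\cB$ and on $\cB+z$. Both runs make $T$ pulls, so the left side equals $\mu_i\sum_{a\in\cB\setminus\cS_i}\E[N_a-N_a']$. Every term is nonnegative by Lemma~\ref{lem:index}(a).

Consider an arm $a\in\cB$ with $d_a>0$. It does not belong to agent $i$. Let $\theta=\mu_i-d_a/2$, and let $F$ be the event that all indices of $z$ exceed $\theta$. By Lemma~\ref{lem:index}(a) and (c),
\[
N_a-N_a'\ge\one_F\,(N_a-\tau_a(\theta))^+ .
\]
The event $F$ is independent of $(N_a,\tau_a(\theta))$. Lemma~\ref{lem:walk} gives $\PP[F]\ge d_a/(2\mu_i)$ and $\E\tau_a(\theta)\le2/d_a$. Hence $\mu_i\E[N_a-N_a']\ge d_a\bar N_a(\cB)/2-1$. Summing over such arms proves \eqref{eq:add}.

If $K<m$, the samples before and after the addition are $\cS$ and $\cS+z$, and \eqref{eq:add} proves the lemma.

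\smallskip\noindent\emph{Step 2: the case $K\ge m$.} Draw $\cB$ from $\cS$. With probability $m/(K+1)$, replace a uniformly random $s\in\cB$ by $z$. The result is a uniform sample of size $m$ from $\cS+z$. Thus
\[
G_i(\cS)=\frac m{K+1}\,\E\gamma,\qquad\text{where }\gamma=\mu_i\big(\bar N_i(\cB-s+z)-\bar N_i(\cB)\big).
\]

We first check that $\gamma\ge0$. If $s\in\cS_i$, then $\gamma=0$. Otherwise, give $z$ the priority and the uniform variables of $s$, and apply Lemma~\ref{lem:index}(b). If $\mu_i\ge\mu(s)$, no remaining arm outside $\cS_i$ gains pulls. If $\mu_i<\mu(s)$, no arm of $\cS_i$ loses pulls. In both cases agent $i$'s total does not decrease.

Next, Lemma~\ref{lem:index}(a) gives $\bar N_a(\cB-s)\ge\bar N_a(\cB)$ for all $a\ne s$. Applying \eqref{eq:add} to the nonempty set $\cB-s$, we get
\begin{align*}
\gamma&\ge D(\cB-s)/2-m+\mu_i\big(\bar N_i(\cB-s)-\bar N_i(\cB)\big)\\
&\ge D(\cB)/2-m-\big(d_s/2+\mu_i\one[s\in\cS_i]\big)\bar N_s(\cB)\\
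&\ge D(\cB)/2-m-\bar N_s(\cB).
\end{align*}
The last line uses $d_s=0$ for $s\in\cS_i$. Since $s$ is uniform in $\cB$, we have $\E\bar N_s(\cB)=T/m$. Together with $\gamma\ge0$, this gives $\E\gamma\ge(\mu_iT-W(\cS)-b)^+/2$. Finally, $m/(K+1)\ge1/(1+K/m)$.
\end{proof}

\begin{lemma}[No worse than uniform play]\label{lem:uniform}
Under S-Greedy$(m)$, every pool satisfies
\[
K\,\Reg(\cS)\le T\sum_{a\in\cS}(\mu^\star-\mu(a)).
\]
\end{lemma}
\begin{proof}
Assume $K\ge1$ and fix the sample $\cB$. Take $a,a'\in\cB$ with $\mu(a)\ge\mu(a')$. If $\mu(a)$ is lowered to $\mu(a')$, the two arms have equal expected pulls by symmetry. Now raise it back. By Lemma~\ref{lem:index}(b), no other arm gains pulls, and so $a$ loses none. Hence $\bar N_a(\cB)\ge\bar N_{a'}(\cB)$. Chebyshev's sum inequality gives
\[
\sum_{a\in\cB}(\mu^\star-\mu(a))\bar N_a(\cB)\le\frac T{|\cB|}\sum_{a\in\cB}(\mu^\star-\mu(a)).
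\]
Averaging over $\cB$ proves the claim.
\end{proof}

\subsection{Nearly proportional contests}
For the negative results, let $\eta=1/100$, $c\le\eta T$ and $q=\lceil T/(8c)\rceil$. Then $T/8\le cq\le(1/8+\eta)T$.

\begin{lemma}\label{lem:contest}
Consider two agents with one original arm each, $\mu_2=1/2$, and $C_1(k)=C_2(k)=ck$. Suppose that $\E N_i/T\ge K_i/K-\eta$ for $i=1,2$ on every pool with $K\ge q$. Then $\E N_2\ge T/40$ in every equilibrium.
\end{lemma}
\begin{proof}
In equilibrium, put $w=\E N_2/T$ and $x_i=c\,\E K_i/T$. Agent 2 has nonnegative utility, so $x_2\le w/2$. By Jensen's inequality, an agent who deviates to $q$ copies against agent $j$ holds an expected fraction at least $1/(1+8x_j)$ of the pool.

For agent 1, this fraction is at least $1-4w$. The deviation is not profitable, so
\[
\mu_1-x_1\ge\mu_1(1-4w-\eta)-\tfrac18-\eta .
\]
Hence $x_1\le\frac18+4w+2\eta$. The same deviation by agent 2 now gives
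\[
\frac w2\ge\frac12\Big(\frac1{2+32w+16\eta}-\eta\Big)-\frac18-\eta .
\]
If $w<1/40$, the denominator is below $3$. Then $w\ge\frac13-\frac14-3\eta>\frac1{20}$, a contradiction.
\end{proof}

\section{Proof of Main Results}\label{app:proofs}
\subsection{Proof of Theorem~\ref{thm:neg}}
(a) The first pull goes to another agent with positive probability, so agent $i$ earns strictly less than $\mu_iT$. Suppose that it adds $y>T$ copies of its best arm. Each arm that a blind algorithm tries for the first time is uniform among the untried arms. So the probability of ever pulling one of the $K$ old arms is at most $TK/(K+y-T)$. As $y\to\infty$, the agent's revenue tends to $\mu_iT$.

(b) Take single-arm agents with $\mu_1=1$ and $\mu_2=1/2$. Here $q\ge T$. When $K\ge q$, UCB1 never leaves its initialization and pulls $T$ arms in random order, so $\E N_i/T=K_i/K$. By Lemma~\ref{lem:contest}, the regret is at least $\frac12\cdot\frac T{40}$. \qed

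\subsection{Proof of Theorem~\ref{thm:main}}
Fix an equilibrium, and put $R=\Reg(\cS)\ge0$, $r=\E R$ and $Z=1+K/m$. Lemmas~\ref{lem:eq} and~\ref{lem:copy}, applied to an agent with $\mu_i=\mu^\star$, give
\begin{equation}\label{eq:first}
\E\big[(R-b)^+/Z\big]\le2\kappa c .
\end{equation}
Lemmas~\ref{lem:uniform} and~\ref{lem:eq} give
\begin{equation}\label{eq:second}
\E[KR]\le T\sum_i\Delta_i\E K_i\le\frac Tc\sum_i\Delta_i\E N_i\le\frac Tc\,r .
\end{equation}
If $r\le b$, we are done. Otherwise, by the Cauchy--Schwarz inequality, \eqref{eq:first} and \eqref{eq:second},
\[
(r-b)^2\le\big(\E(R-b)^+\big)^2\le\E\Big[\frac{(R-b)^+}{Z}\Big]\,\E[RZ]\le2\kappa c\Big(1+\frac T{mc}\Big)r .
\]
Since $(r-b)^2\ge r(r-2b)$, we obtain $r\le2b+2\kappa c+2\kappa T/m$, which is the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Take single-arm agents with $\mu_1=1/2+\Delta$ and $\mu_2=1/2$, where $\Delta\le1/4$ is chosen below. Let $C_2(k)=ck$. The regret is at least $\Delta\,\E N_2$.

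Let $\mathrm{kl}$ denote the Bernoulli relative entropy. We use the following inequality of~\cite{GMS}. If an algorithm is run on two mean vectors $\nu$ and $\nu'$, then every $[0,1]$-valued function $V$ of its history satisfies
\[
\mathrm{kl}(\E_\nu V,\E_{\nu'}V)\le\sum_a\E_\nu[N_a]\,\mathrm{kl}(\nu_a,\nu_a').
\]
Fix a nonempty pool, and put $f=K_1/K$ and $s=\E N_1/T$. If all means were $1/2$, a blind algorithm would give agent 1 exactly $fT$ pulls in expectation. Also, $\mathrm{kl}(\frac12,\frac12+\Delta)=-\frac12\ln(1-4\Delta^2)\le4\Delta^2$. Taking $V=N_1/T$, and regarding the random order as part of the algorithm, we get
\begin{equation}\label{eq:kl}
\mathrm{kl}(f,s)\le4\Delta^2fT .
\end{equation}

\emph{Case $\kappa<64$.} Let $C_1(k)=ck$ and $\Delta=1/(200\sqrt T)$. Pinsker's inequality and \eqref{eq:kl} give $|s-f|\le\Delta\sqrt{2T}<\eta$. By Lemma~\ref{lem:contest}, the regret is at least $\sqrt T/8000\ge\sqrt{\kappa T}/64000$.

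\emph{Case $\kappa\ge64$.} Let $C_1(k)=\kappa ck$ and $\Delta=\sqrt{\kappa/T}/32$. The Hellinger bound $(\sqrt s-\sqrt f)^2\le\mathrm{kl}(f,s)$ and \eqref{eq:kl} give $s\le2f(1+\kappa/256)$. In equilibrium agent 1 has nonnegative utility, so $\E K_1\le T/(\kappa c)$.

If agent 2 deviates to $q$ copies, then $\E f\le\E K_1/q\le8/\kappa$. Hence $\E s\le16/\kappa+1/16<1/2$, and the deviation has utility at least $(\frac14-\frac18-\eta)T>T/10$. Agent 2's equilibrium revenue $\E N_2/2$ is at least this much. So the regret is at least $\Delta T/5=\sqrt{\kappa T}/160$. \qed

\subsection{Proof of Theorem~\ref{thm:private}}
\emph{Step 1: the pool is rarely large.} The variables $V_i=cK_i/T$ are independent. By Lemma~\ref{lem:eq}, they lie in $[0,1]$ and $\sum_i\E V_i\le1$. Since $e^v\le1+2v$ on $[0,1]$, we have $\E\exp(\sum_iV_i)\le e^2$. By Markov's inequality, the event $A=\{\sum_iV_i\le2+\ln T\}$ has probability at least $1-1/T$. On $A$,
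\[
1+\frac Km\le Z_0:=1+\frac{H+T(2+\ln T)/c}{m}.
\]
Apply Lemma~\ref{lem:copy} to each realization of the means and the pool. With Lemma~\ref{lem:eq}, this gives
\begin{equation}\label{eq:type}
\E\big[\one_A\,(\mu_iT-W(\cS)-b)^+\,\big|\,\xi_i\big]\le2\kappa cZ_0\qquad\text{for every }i.
\end{equation}

\emph{Step 2: few signals matter.} We construct events $E_i$, each determined by $\xi_i$, such that $\sum_i\PP[E_i]\le L$ and the event
\[
E=\bigcup_i\big(E_i\cap\{\mu_i=\mu^\star\}\big)
\]
has probability at least $1-1/T$. If $n\le L$, let every $E_i$ be the sure event.

Otherwise $L=1+\ln T<n$, and each $\xi_i$ determines $\mu_i$. List the finitely many pairs $(v,i)$ with $\PP[\mu_i=v]>0$ in nonincreasing order of $v$. Give each pair the weight $\PP[\mu_i=v]$, so that the total weight is $n$. Take the shortest initial segment of weight at least $\ln T$. Its weight is at most $L$. Let $E_i$ be the event that $(\mu_i,i)$ lies in this segment.

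By independence, the probability that no $E_i$ occurs is at most $\exp(-\sum_i\PP[E_i])\le1/T$. If some $E_i$ occurs, then the first realized pair in the list lies in the segment. That pair belongs to an optimal agent, so $E$ occurs.

\smallskip
\emph{Step 3: summing up.} By \eqref{eq:type},
\[
\E\big[\one_{A\cap E}(\Reg(\cS)-b)^+\big]\le\sum_i\E\big[\one_{E_i}\one_A(\mu_iT-W(\cS)-b)^+\big]\le2\kappa cZ_0L .
\]
The complement of $A\cap E$ has probability at most $2/T$, and regret never exceeds $T$. Therefore $\E[\Reg(\cS)]\le b+2+2\kappa cZ_0L$, which is the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:bounded}}
By \eqref{eq:eq}, agents with $\mu_j=0$ register nothing, so we may assume $\mu^\star>0$. Fix an optimal agent $i^\star$. Below, $j$ ranges over the agents with $0<\mu_j<\mu^\star$. By Lemma~\ref{lem:eq},
\begin{equation}\label{eq:decomp}
\E[\Reg(\cS)]=\sum_j\Delta_j\E N_j+\mu^\star T\,\PP[K=0].
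\end{equation}

\emph{Step 1: exploration accounts for at most half of an agent's pulls.} Let $M_j=\sum_{a\in\cS_j}\tau_a(\mu_j)$. If $\varepsilon_a=1$, then $\tau_a(\mu_j)=0$. Given $\varepsilon_a=2^{-\ell}$, Lemma~\ref{lem:walk}(b) with $\theta=\mu_j/(1-2^{-\ell})$ bounds the mean of $\tau_a(\mu_j)$ by $2^\ell/\mu_j$. Since $\sum_\ell p_\ell2^\ell=c/2$, inequality \eqref{eq:eq} gives
\begin{equation}\label{eq:half}
\E M_j\le\frac{c\,\E K_j}{2\mu_j}\le\frac{\E N_j}2 .
\end{equation}

\emph{Step 2: a new optimal copy may stay on top.} Let $z$ be a new copy of the best arm of $i^\star$, and let $F_j$ be the event that all its indices exceed $\mu_j$. Put $\delta=\Delta_j/\mu^\star$, so that $\Delta_j\le\delta<1$. Choose $\ell\ge1$ such that $\varepsilon=2^{-\ell}$ lies in $(\delta/3,2\delta/3]$. Given $\varepsilon_z=\varepsilon$, Lemma~\ref{lem:walk}(a) with $\theta=\mu_j/(1-\varepsilon)$ shows that $F_j$ has probability at least
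\[
1-\frac{1-\delta}{1-\varepsilon}\ge\delta-\varepsilon .
\]
We have $\varepsilon(\delta-\varepsilon)\ge2\delta^2/9$ and $\ell+1\le\log_2(6/\delta)$. Hence
\begin{equation}\label{eq:survive}
\PP[F_j]\ge p_\ell(\delta-\varepsilon)\ge\frac{c\,\delta}{h(\delta)}\ge\frac{c\,\Delta_j}{\mu^\star h(\Delta_j)} .
\end{equation}

\emph{Step 3: the regret.} Suppose that $i^\star$ adds $z$. If $K=0$, its revenue rises by $\mu^\star T$. Otherwise it gains $\mu^\star$ for each pull that another agent loses. By Lemma~\ref{lem:index}, no other agent gains pulls, and agent $j$ loses at least $\one_{F_j}(N_j-M_j)^+$. The event $F_j$ is independent of $(N_j,M_j)$. By \eqref{eq:eq}, \eqref{eq:half} and \eqref{eq:survive},
\[
\kappa c\ge\E G_{i^\star}(\cS)\ge c\sum_j\frac{\Delta_j\E N_j}{2h(\Delta_j)}+\mu^\star T\,\PP[K=0].
\]
Fix $x\in(0,1]$, and recall that $h$ is decreasing and $c\le1\le2h(x)$. The empty pool and the agents with $\Delta_j\ge x$ therefore contribute at most $2\kappa h(x)$ to \eqref{eq:decomp} in total. The remaining agents contribute at most $xT$, and nothing if $x=\Delta$. The choices $x=\Delta$ and $x=\ln T/\sqrt T$ give the two regret bounds.

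\smallskip
\emph{Step 4: the registration cost.} Suppose that $i^\star$ is the only optimal agent. By \eqref{eq:eq}, the others spend at most $\sum_j\E N_j\le2\kappa h(\Delta)/\Delta$ in expectation.

Let $i^\star$ deviate to exactly $y=\lceil h(\Delta)\ln T/(c\Delta)\rceil$ copies of its best arm. By \eqref{eq:survive} for the agent $j$ with the largest mean, each copy independently keeps all its indices above every $\mu_j$ with probability at least $c\Delta/h(\Delta)$. So with probability at least $1-1/T$ some copy does so, and then each agent $j$ receives at most $M_j$ pulls. By \eqref{eq:half}, the expected revenue of the deviation is at least
\[
\mu^\star\Big(T-\sum_j\E M_j-1\Big)\ge\mu^\star\Big(T-\sum_j\E N_j\Big)-1\ge\mu^\star\E N_{i^\star}-1 .
\]
The deviation is not profitable, so $\E C_{i^\star}(K_{i^\star})\le\kappa cy+1=O(\kappa h(\Delta)\ln T/\Delta)$. \qed

\end{document}
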